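\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bounding the accuracy of dynamics in collective variables\\ via the curvature of the Mahalanobis metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Molecular motion in collective variables is routinely modeled by a reversible SDE with a position-dependent diffusion matrix $M$. Evans, Cameron, and Tiwary (2021) showed that the Mahalanobis diffusion map recovers the generator of this SDE even when $M$ does not come from a change of variables. We ask how accurate the SDE itself can be in that case. We prove that if the Mahalanobis metric $M^{-1}$ has a negative sectional curvature somewhere, then the time correlation functions of the SDE differ by at least $c(1+\Lambda)^{-4}$ from those of any collective variables of any overdamped Langevin dynamics whose potential satisfies $\nabla\nabla V\succeq-\Lambda I$. The constant $c$ does not depend on the number of atoms, and the collective variables need only be measurable. The exponent four is sharp. On a torus, the range of a set of dihedral angles, we obtain a dichotomy for large $\Lambda$: the best possible error is zero if $M$ comes from a change of variables, and it is of exact order $\Lambda^{-4}$ otherwise. Examples show that positive curvature need not cause any error, and that committors on a two-dimensional torus are not subject to the obstruction.
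\end{abstract}

\section{Introduction}
\subsection{Motivation}
A molecule with configuration $y_t\in\R^m$ is usually monitored through a few collective variables $\theta(y_t)$. Their evolution is approximated by the SDE \cite{MFVC}
\begin{equation}\label{eq:cv}
dx_t=\left[-M(x_t)\nabla F(x_t)+\beta^{-1}\nabla\cdot M(x_t)\right]dt+\sqrt{2\beta^{-1}}\,M^{1/2}(x_t)\,dw_t,
\end{equation}
where $F$ is the \emph{free energy} and $M$ is the \emph{diffusion matrix}. Singer and Coifman \cite{SC} introduced the Mahalanobis diffusion map for the case where $M$ is produced from isotropic noise by a change of variables. Evans, Cameron, and Tiwary \cite{ECT} observed that collective variables need not give such an $M$, because $M$ is an average over hidden coordinates. They proved that the algorithm, which they call {\tt mmap}, approximates the generator of \eqref{eq:cv} without this hypothesis. An extension to enhanced sampling data is given in \cite{ECT2}.

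A change of variables loses no information, and then \eqref{eq:cv} is exact. Averaging allows more diffusion matrices, but it also discards fluctuations. This raises a question. \emph{If $M$ does not come from a change of variables, can \eqref{eq:cv} still be an exact, or arbitrarily accurate, description of some collective variables? If not, how large is the unavoidable error?}

\subsection{An overview}
The accuracy of \eqref{eq:cv} has been studied mainly through upper bounds. Legoll and Leli\`evre (2010) \cite{LL} and Duong et al. \cite{DLPSS} estimated the error in time marginals, and Leli\`evre and Zhang \cite{LZ} estimated the pathwise error. These results require fast mixing on the level sets of $\theta$. It is also known that \eqref{eq:cv} overestimates relaxation rates, and the excess is bounded in terms of the eigenfunctions of the full system \cite{ZHS,NKBC}. All these estimates start from a given molecule. We are not aware of a lower bound that starts from $F$ and $M$ and applies to all molecules at once.

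The closest results are geometric. A smooth map that exactly intertwines two Laplacians is a Riemannian submersion (Watson \cite{Wat}), and the argument is unaffected by drifts. By O'Neill's formula \cite{ON}, the base of a Riemannian submersion from a flat space has nonnegative sectional curvature. Hence, if $\theta$ is smooth and \eqref{eq:cv} is exact, the metric $M^{-1}$ is nonnegatively curved. This classical argument differentiates an exact identity twice, so it gives no information about approximations. Funano and Shioya \cite{FS}, \cite[Chapter 9]{Shi} proved that lower curvature bounds, including Alexandrov bounds under suitable hypotheses, are stable under Gromov's convergence in concentration, where the dimension may grow. Gigli and Vincini \cite{GV} proved convergence of the heat flows in that setting. These theorems give no rates. They also assume that the whole configuration space converges to the limit, whereas we have information only on the statistics of the observed variables.

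\subsection{The goal and a brief summary of main results}
Our goal is to find the smallest error with which \eqref{eq:cv} can describe collective variables. Some restriction on the potential $V$ is needed, because an infinitely stiff potential confines the dynamics to a submanifold \cite{Kat,CLV}, and a submanifold can carry any metric \cite{Nash}. We impose only the one-sided bound $\nabla\nabla V\succeq-\Lambda I$. We prove the following.
\begin{itemize}
\item If $M^{-1}$ has a negative sectional curvature at some point, then the error in time correlation functions is at least $c(1+\Lambda)^{-4}$. This holds in every dimension $m$, for every measurable $\theta$, and without any mixing assumption (Theorem \ref{thm:lower}).
\item On a torus, an error $O(\Lambda^{-4})$ is attained for every $F$ and $M$ (Theorem \ref{thm:upper}). Consequently, the optimal error vanishes for large $\Lambda$ in the case of Singer and Coifman and is of exact order $\Lambda^{-4}$ in every other case (Corollary \ref{cor:torus}).
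\item Negative curvature also forces a gap of order at least $(1+\Lambda)^{-4}$ between the relaxation rates of \eqref{eq:cv} and those of the molecule (Corollary \ref{cor:spec}).
\end{itemize}

Section \ref{sec:back} fixes the setting. The results are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. Section \ref{sec:concl} discusses their limitations. The proofs are in the appendices.

\section{Background}\label{sec:back}
We set $\beta=1$ throughout. The general case follows by replacing $V$, $F$, and $t$ with $\beta V$, $\beta F$, and $t/\beta$.

\subsection{Effective dynamics and the Mahalanobis metric}
\begin{assumption}\label{ass}
The collective variables range over $\cM=\T^k\times\R^{d-k}$ for some $0\le k\le d$. The functions $F$ and $M$ are smooth, $M$ is symmetric positive definite, $\rho=Z^{-1}e^{-F}$ is a probability density, and the solution of \eqref{eq:cv} does not explode.
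\end{assumption}
This assumption is in force in all statements below. We denote the generator of \eqref{eq:cv}, its semigroup, and its carr\'e du champ by
\[
\cL f=\rho^{-1}\nabla\cdot(\rho M\nabla f),\qquad S_t=e^{t\cL},\qquad \bar\Gamma(f,h)=\nabla f^\top M\nabla h .
\]
The test functions will belong to the algebra $\cD=\R+C_c^\infty(\cM)$.

We call the Riemannian metric $g=M^{-1}$ the \emph{Mahalanobis metric}. We say that $M$ \emph{comes from a change of variables} if there is a diffeomorphism $x=\zeta(z)$, with $z$ a Euclidean and possibly periodic coordinate, such that
\begin{equation}\label{eq:SC}
M(\zeta(z))=D\zeta(z)D\zeta(z)^\top .
\end{equation}
This says that $\zeta$ is an isometry. Hence \eqref{eq:SC} is locally solvable exactly when $g$ is flat.\footnote{In \cite[Section 3.1]{ECT}, the decomposition is written with $M$ and the Jacobian evaluated at the same point. For the scalar $2\times2$ matrices treated there, the two conditions are locally equivalent; see Section \ref{sec:scalar}.}

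\subsection{Molecular models and time correlation functions}
\begin{definition}
Let $\Lambda\ge0$. A \emph{$\Lambda$-model} consists of a configuration space $\cY=\R^m/\mathbb L$, a smooth potential $V:\cY\to\R$ with
\[
\int_{\cY}e^{-V}dy<\infty,\qquad \nabla\nabla V\succeq-\Lambda I,
\]
and a Borel map $\theta:\cY\to\cM$. Here $m$ is arbitrary, and $\mathbb L$ is a discrete, possibly trivial, group of translations that allows for periodic boundary conditions.
\end{definition}
The configuration evolves by $dy_t=-\nabla V(y_t)dt+\sqrt2\,dw_t$, with invariant probability measure $\mu\propto e^{-V}dy$. We write
\[
L=\Delta-\nabla V\cdot\nabla,\qquad P_t=e^{tL},\qquad \Gamma(u,v)=\nabla u\cdot\nabla v,\qquad \hat h=h\circ\theta .
\]
If $\theta$ is smooth with Jacobian $J$, the model \emph{has free energy $F$ and diffusion matrix $M$} when $\theta$ maps $\mu$ to $\rho\,dx$ and $M(x)=\E_\mu[JJ^\top\mid\theta=x]$. We require this only where we say so. Thus our lower bound also covers coefficients fitted to data.

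Let $y_t$ and $x_t$ be stationary. The error in the time correlation function of an observable $h$ is
\[
\err_T(h)=\sup_{0\le t\le T}\Big|\E\big[h(\theta(y_0))\,h(\theta(y_t))\big]-\E\big[h(x_0)\,h(x_t)\big]\Big| .
\]
This is a weak notion of error. A lower bound for it implies lower bounds for the Wasserstein and total variation distances between the laws of the two paths. The \emph{optimal error} is
\[
\mathcal E_T(\Lambda)=\inf_{\Lambda\text{-models}}\ \sup_{\|h\|_{C^1}\le1}\err_T(h).
\]

\subsection{Calculus for semiconvex potentials}
We use the following standard facts about a $\Lambda$-model \cite[Sections 3.2 and 4.7]{BGL}. The process $y_t$ does not explode, and $L$ is essentially self-adjoint on $C_c^\infty(\cY)$ in $L^2(\mu)$. Bochner's formula gives
\begin{equation}\label{eq:bochner}
\tfrac12L|\nabla u|^2\ge|\nabla\nabla u|^2+\Gamma(u,Lu)-\Lambda|\nabla u|^2 ,
\end{equation}
and the reverse local Poincar\'e inequality gives
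\begin{equation}\label{eq:grad}
\|\nabla P_tz\|_\infty^2\le\Big(\Lambda+\frac1{2t}\Big)\|z\|_\infty^2 .
\end{equation}
The inner product and the norm of $L^2(\mu)$ are $\ip\cdot\cdot$ and $\|\cdot\|$. The mutually dual spaces $H_\pm$ have the norms $\|z\|_\pm=\|(1-L)^{\pm1/2}z\|$. In particular, $\|z\|_+^2=\|z\|^2+\|\nabla z\|^2$, and $C_c^\infty(\cY)$ is dense in $H_+$.

\section{Theoretical results}\label{sec:main}
We first state the lower bound, then the matching construction, and finally the consequence for relaxation rates.

\subsection{Negative curvature forces an error}
\begin{theorem}\label{thm:lower}
Suppose that $g=M^{-1}$ has a negative sectional curvature at some point, and let $T>0$. There are a finite set $\mathcal H\subset\cD$ and a constant $c>0$, depending only on $F$, $M$, and $T$, such that for every $\Lambda\ge0$ and every $\Lambda$-model,
\[
\max_{h\in\mathcal H}\err_T(h)\ge\frac{c}{(1+\Lambda)^4}.
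\]
\end{theorem}
In particular, the error stays above a positive constant over all convex potentials, however many atoms are used and however $\theta$ is chosen.

The proof is in Appendix \ref{app:lower}. Its plan is as follows. We lift two normal coordinates at a point of negative curvature to functions $u_1,u_2$ on $\cY$. Their Gram matrix $\nabla u_i\cdot\nabla u_j$ differs from the value predicted by $M$ by a fluctuation $E$. If the correlation error is $\eta^2$, then $\|E\|_-=O(\eta)$. Since $\cY$ is flat, the negative curvature must be supplied by the term
\[
\nabla E_{11}\cdot\nabla E_{22}-|\nabla E_{12}|^2 .
\]
Smallness of $E$ in $H_-$ does not make this term small. However, \eqref{eq:bochner} bounds the matrix $LE$ from below. We use this to bound the average of the term from below by a negative multiple of $\Lambda^2\tau+\eta^2/\tau^2$, up to remainders, where $\tau$ is a smoothing time. The two contributions can both be made small when $\eta^2\ll\Lambda^{-4}$.

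\subsection{The exponent four is sharp}
\begin{theorem}\label{thm:upper}
Let $\cM=\T^d$. There are a dimension $m=m(d)$ and constants $C,\Lambda_0$ depending on $F$ and $M$ with the following property. For every $\Lambda\ge\Lambda_0$ there is an $m$-dimensional $\Lambda$-model with smooth $\theta$ whose free energy is $F$, whose diffusion matrix is uniformly within $C\Lambda^{-4}$ of $M$, and for which
\[
\err_T(h)\le C\Lambda^{-4}\|h\|_{C^1}^2\qquad\text{for all }h\in C^1(\T^d)\text{ and all }T>0 .
\]
\end{theorem}
The proof is in Appendix \ref{app:upper}. It uses the familiar device of confining the dynamics near a submanifold \cite{Kat,CLV}, with two adjustments needed to reach the exponent four. The confining potential grows linearly, which allows a tube of width $O(\Lambda^{-1})$. The embedding is also corrected by its own Gauss map, which cancels the bias of order $\Lambda^{-2}$ in the diffusion matrix.

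\begin{corollary}\label{cor:torus}
Let $\cM=\T^d$ and $T>0$. Exactly one of the following holds.
\begin{enumerate}
\item The matrix $M$ comes from a change of variables, and $\mathcal E_T(\Lambda)=0$ for all large $\Lambda$.
\item It does not, and there are $c,C>0$ such that $c\Lambda^{-4}\le\mathcal E_T(\Lambda)\le C\Lambda^{-4}$ for all large $\Lambda$.
\end{enumerate}
The same is true if only models with $\cY=\R^m$ and smooth $\theta$ are admitted.
\end{corollary}

\subsection{Relaxation rates}
Consider a $\Lambda$-model with smooth $\theta$ that has free energy $F$ and diffusion matrix $M$. This is the situation in which {\tt mmap} is applied in \cite{ECT}. Let $\lambda_1\le\lambda_2\le\dots$ and $\bar\lambda_1\le\bar\lambda_2\le\dots$ be the min-max values of $-L$ and $-\cL$. It is known that $\bar\lambda_j\ge\lambda_j$ \cite{ZHS}. We quantify the failure of equality.

\begin{corollary}\label{cor:spec}
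Suppose that $g$ has a negative sectional curvature at some point, and that $\bar\lambda_j$ grows at least like a positive power of $j$, as it does when $\cM=\T^d$. For every $p\ge0$ there is $c=c(F,M,p)>0$ such that every such model satisfies
\[
\sup_{j\ge1}\frac{\bar\lambda_j-\lambda_j}{j^p}\ge\frac{c}{(1+\Lambda)^4}.
\]
\end{corollary}
Both corollaries are proved in Appendix \ref{app:cor}.

\section{Examples}\label{sec:ex}
\subsection{Scalar diffusion matrices in 2D}\label{sec:scalar}
Let $M=\sigma^2(x)I_{2\times2}$. The Gaussian curvature of $g$ is $\sigma^2\Delta\log\sigma$. It vanishes when $\log\sigma$ is harmonic, which is the criterion of \cite[Section 3.1]{ECT}. Theorem \ref{thm:lower} gives a counterpart of this criterion for arbitrarily many hidden variables: if $\mathcal E_T(\Lambda)=0$ for some $\Lambda$, then $\log\sigma$ is \emph{subharmonic}.

A subharmonic function on $\R^2$ that is bounded above is constant. Therefore, the lower bound applies to every bounded nonconstant scalar diffusivity in two variables. For the Moro--Cardin example \cite{MC} in the form used in \cite{ECT}, $\sigma=(1+e^{-r^2/2})^{-1/2}$ with $r=|x|$, we have
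\[
\Delta\log\sigma=\frac{e^{-r^2/2}\,\big(2+2e^{-r^2/2}-r^2\big)}{2\,(1+e^{-r^2/2})^2}<0\qquad\text{for }r\ge2 .
\]

\subsection{An exact model with positive curvature}
Let $\cY=\R^2\times(\R/2\pi\mathbb Z)$, let $V(z,s)=|z|^2/2$, and let $\theta(z,s)$ be the vector $z$ rotated by the angle $s$. In polar coordinates $(r,\phi)$ on $\cM=\R^2$,
\[
L(f\circ\theta)=\big(\Delta f-x\cdot\nabla f+\partial_\phi^2f\big)\circ\theta .
\]
Hence $\theta(y_t)$ has exactly the law of \eqref{eq:cv} with $F=|x|^2/2$ and $M=I+x^\perp(x^\perp)^\top$. The metric $g=dr^2+r^2(1+r^2)^{-1}d\phi^2$ has curvature $3(1+r^2)^{-2}>0$. Thus $M$ does not come from a change of variables, yet the error is zero with $\Lambda=0$. The sign condition in Theorem \ref{thm:lower} is therefore needed, and Corollary \ref{cor:torus} does not extend to $\R^d$.

\subsection{Committors for two dihedral angles}\label{sec:comm}
Let $\cM=\T^2$, as for alanine dipeptide in \cite{ECT}. By the uniformization theorem, there is a smooth $\lambda>0$ such that $\lambda g$ is flat. Normalize it by $\int\lambda\rho\,dx=1$, and put $\rho_0=\lambda\rho$ and $M_0=M/\lambda$. The pair $(\rho_0,M_0)$ has an exact model (Appendix \ref{app:cor}), and $\rho_0M_0=\rho M$.

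The committor equation $\nabla\cdot(\rho M\nabla q)=0$, the reactive current $\rho M\nabla q$, and the reaction rate $\int\nabla q^\top\rho M\nabla q\,dx$ involve only the product $\rho M$. Hence one model reproduces them exactly for all reactant and product sets. Theorem \ref{thm:lower} thus has no analogue for these quantities on $\T^2$.

\section{Conclusion}\label{sec:concl}
The diffusion matrix used by {\tt mmap} carries information about the validity of the reduced SDE. Negative curvature of $M^{-1}$ at a single point certifies an error in the time correlation functions, and no number of hidden variables removes it. On a torus, this happens for every $M$ outside the class of Singer and Coifman, and the optimal error is of order $\Lambda^{-4}$.

The results have limitations. We have not optimized the constant $c$, and the bound is small for stiff molecules. Singular potentials, such as Lennard-Jones, are covered only after their cores are softened. Two questions remain open: which nonnegatively curved metrics on $\R^d$ have zero optimal error, and whether committors alone are obstructed when $d\ge3$.

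\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We need five lemmas. Several of the tools have precedents. Testing the curvature tensor by integration by parts follows Gigli \cite{Gig}. Bochner's formula is used to obtain Sobolev regularity of $|\nabla u|^2$ in \cite{Sav}, and to pass to limits in curvature tensors in a fixed dimension in \cite{LP}. Lemma \ref{lem:weak} reflects the known fact that fluctuations of the diffusivity are visible in fourth moments \cite{Ale}. Lemma \ref{lem:key} is in the spirit of compensated compactness \cite{Tar}.

For a symmetric $2\times2$ matrix $G$, let $G^*=(\operatorname{tr}G)I-G$ be its cofactor matrix. The linear map $G\mapsto G^*$ is self-adjoint and isometric for the Frobenius product, and it preserves positive semidefiniteness. For two matrix functions, $\Gamma$ and $\ip\cdot\cdot$ are summed over entries. All other operations on matrix functions are entrywise.

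\begin{lemma}\label{lem:curv}
Let $u_1,u_2$ be smooth functions on a Riemannian manifold, and let $\Gamma$ be the Riemannian product of gradients. Put $X=\nabla u_1$, $Y=\nabla u_2$, and $G_{ij}=\Gamma(u_i,u_j)$. Then
\begin{equation}\label{eq:Q}
Q:=\frac12\sum_{i,j}\Gamma\big(u_i,\Gamma(u_j,G^*_{ij})\big)-\frac18\Gamma(G^*,G)
=\operatorname{Rm}(X,Y)Y\cdot X+\frac34\big|[X,Y]\big|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $Z=[X,Y]$. By the symmetry of Hessians,
\[
\nabla_XX=\tfrac12\nabla G_{11},\quad\nabla_YY=\tfrac12\nabla G_{22},\quad
\nabla_XY=\tfrac12(\nabla G_{12}+Z),\quad\nabla_YX=\tfrac12(\nabla G_{12}-Z).
\]
Therefore,
\begin{align*}
\nabla_X\nabla_YY\cdot X&=\tfrac12XXG_{22}-\tfrac14\nabla G_{11}\cdot\nabla G_{22},\\
\nabla_Y\nabla_XY\cdot X&=YXG_{12}-\tfrac12YYG_{11}-\tfrac14|\nabla G_{12}|^2+\tfrac14|Z|^2,\\
\nabla_ZY\cdot X=\nabla_XY\cdot Z&=\tfrac12(XY-YX)G_{12}+\tfrac12|Z|^2 .
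\end{align*}
Subtracting the last two lines from the first gives \eqref{eq:Q}.
\end{proof}

{\bf Test functions.} On the flat space $\cY$, the lemma gives $Q\ge0$ for all $u_1,u_2$. On $(\cM,g)$, choose $f_1,f_2\in C_c^\infty(\cM)$ that agree near a point with two normal coordinates whose gradients span a plane of negative curvature. Their Hessians vanish at that point, and so does the bracket of their gradients. Hence the expression $\bar Q$ formed from $f_1,f_2$ and $\bar\Gamma$ is negative nearby. Fix $\chi\in C_c^\infty(\cM)$ with
\begin{equation}\label{eq:kappa}
\kappa:=-\int\chi^2\bar Q\,\rho\,dx>0 .
\end{equation}
The argument below involves finitely many functions in $\cD$. They are obtained from $1,f_1,f_2,\chi$ by products, linear combinations, and applications of $\cL$, and they do not depend on the model. The lemmas are to be read for these functions. Let $\mathcal H$ consist of them and of their pairwise sums and differences.

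{\bf Reductions.} Replacing $\Lambda$ with $1+\Lambda$, we assume $\Lambda\ge1$. We also assume that $\theta$ is smooth. Indeed, a Borel $\theta$ lifts to a Borel map into $\R^d$, so it is a limit in $\mu$-measure of smooth maps, and $\err_T(h)$ is continuous under such limits. Suppose that
\[
\max_{h\in\mathcal H}\err_T(h)\le\eta^2,\qquad\eta=\eps\Lambda^{-2},\qquad0<\eps\le1 .
\]
It suffices to prove that $\kappa\le C\sqrt\eps$. In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $F$, $M$, and $T$. Integrals over $\cY$ are taken against $\mu$. We put
\[
\delta=\eps^{1/2}\Lambda^{-3/4},\qquad\text{so that}\qquad\delta^2=\eta\sqrt\Lambda,\quad\eta\le\delta,\quad\delta\sqrt\Lambda\le\sqrt\eps .
\]
Polarization and reversibility give
\begin{equation}\label{eq:corr}
\ip{P_s\hat f}{P_t\hat h}=\int S_sf\,S_th\,\rho\,dx+O(\eta^2),\qquad0\le s,t\le T/2 .
\end{equation}

{\bf The lift.} Fix $\omega\in C_c^\infty([0,T/2))$ with $\omega(0)=1$, and define
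\begin{equation}\label{eq:U}
Uf=\int_0^\infty t\Big[\omega''(t)P_t\hat f+2\omega'(t)P_t\widehat{\cL f}+\omega(t)P_t\widehat{\cL^2f}\Big]dt .
\end{equation}
If each $P_t\hat h$ is replaced with $S_th$, the integral becomes $\int_0^\infty t\,\partial_t^2(\omega S_tf)\,dt=f$.

\begin{lemma}\label{lem:lift}
The function $Uf$ is smooth and has the following properties.
\begin{enumerate}
\item[(a)] For $j=0,1$ we have $|L^jUf|\le C$, $|\nabla L^jUf|\le C\sqrt\Lambda$, and $\|L^jUf-\widehat{\cL^jf}\|\le C\eta$.
\item[(b)] For a product of at most four factors with $j_i\in\{0,1\}$,
\[
\int\prod_iL^{j_i}Uh_i=\int\prod_i\cL^{j_i}h_i\;\rho\,dx+O(\eta^2).
\]
\item[(c)] Multiplication by $Uf$ has norm at most $C$ on $H_+$ and on $H_-$. In particular, $\|Uf\|_+\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $k\in C_c^\infty([0,T/2))$,
\begin{equation}\label{eq:Lk}
L\int_0^\infty kP_t\hat h\,dt=-k(0)\hat h-\int_0^\infty k'P_t\hat h\,dt .
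\end{equation}
By repeated elliptic regularity, all such integrals are smooth. The weights in \eqref{eq:U} vanish at $t=0$, so both $Uf$ and $LUf$ are sums of such integrals. The first two bounds in (a) now follow from $|P_t\hat h|\le\|h\|_\infty$ and \eqref{eq:grad}.

Identity \eqref{eq:Lk} also holds for $\cL$ and $S_t$. Hence $w=L^jUf-\widehat{\cL^jf}$ has the form $\sum_i\int P_t\hat h_i\,\nu_i(dt)$, where the $\nu_i$ are fixed finite signed measures on $[0,T/2]$ and $\sum_i\int S_th_i\,\nu_i(dt)=0$. By \eqref{eq:corr},
\begin{equation}\label{eq:w}
\|w\|^2=O(\eta^2),\qquad\ip w{\hat h}=O(\eta^2).
\end{equation}
This completes (a). For (b), write each factor as $\widehat{\cL^{j_i}h_i}+w_i$ and expand. The term without any $w_i$ gives the main term, by \eqref{eq:corr}. The terms with one $w_i$ are $O(\eta^2)$ by the second estimate in \eqref{eq:w}. The others are $O(\eta^2)$ by the first estimate, because all factors are bounded.

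For (c), let $u=Uf$ and $z\in C_c^\infty(\cY)$. Then
\[
\|z\nabla u\|^2=-\int z^2uLu-2\int uz\,\Gamma(z,u)\le C\|z\|^2+C\|z\nabla u\|\,\|\nabla z\| .
\]
Hence $\|z\nabla u\|\le C\|z\|_+$ and $\|uz\|_+\le C\|z\|_+$. Density and duality finish the proof.
\end{proof}

\begin{lemma}\label{lem:weak}
We have $\|\Gamma(Uf,Uh)-U\bar\Gamma(f,h)\|_-\le C\eta$.
\end{lemma}
\begin{proof}
By polarization we may take $f=h$. Let $u=Uf$ and $v=U(f^2)$. Since $|\nabla u^2|^2=\frac43\Gamma(u^3,u)$,
\[
\|u^2-v\|_+^2=\int\Big[(u^2-v)^2-\tfrac43u^3Lu+2u^2Lv-vLv\Big].
\]
The same integral on $\cM$, with $f,f^2,\cL$ in place of $u,v,L$, is zero. Hence Lemma \ref{lem:lift}(b) gives $\|u^2-v\|_+\le C\eta$, and so $\|L(u^2-v)\|_-\le C\eta$. Now
\[
2\Gamma(u,u)=L(u^2-v)+(Lv-2uLu).
\]
Since $\cL(f^2)-2f\cL f=2\bar\Gamma(f,f)$, Lemma \ref{lem:lift}(a) shows that the last bracket is within $C\eta$ of $2U\bar\Gamma(f,f)$ in $L^2(\mu)$.
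\end{proof}

Put $\bar G_{ij}=\bar\Gamma(f_i,f_j)$ and $\bar D_i=\bar\Gamma(\chi^2,f_i)+\chi^2\cL f_i$. Let $\mathcal F$ be the set of the functions $\chi,f_i,\bar G_{ij},\bar D_i$, and define
\[
a=1+\sum_{f\in\mathcal F}|\nabla Uf|^2,\qquad b=\sum_{f\in\mathcal F}|\nabla\nabla Uf|^2 .
\]
We know that $a\le C\Lambda$. The next lemma shows that $a$ is bounded on average.

\begin{lemma}\label{lem:mom}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\int a^4\le C$ and $\int a^3b\le C\Lambda$.
\item[(b)] $\|\Gamma(Uf,Uh)-\widehat{\bar\Gamma(f,h)}\|\le C\delta$ for $f,h\in\mathcal F$.
\item[(c)] If $N=O(a)$ pointwise and $\|N\|=O(\delta)$, then $\|\sqrt a\,N\|=O(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:bochner} and Lemma \ref{lem:lift}(a), $\frac12La\ge b-C\Lambda a$. Let $\zeta$ run through compactly supported cutoffs increasing to $1$ with $\|\nabla\zeta\|_\infty\to0$. Multiply the inequality by $\zeta^2a^3$, integrate by parts, and absorb the term with $\nabla\zeta$ by Young's inequality. In the limit,
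\begin{equation}\label{eq:bern}
\int a^2|\nabla a|^2+\int a^3b\le C\Lambda\int a^4 .
\end{equation}
Let $\bar a=1+\sum_{f\in\mathcal F}\bar\Gamma(f,f)$, $K=\sup\bar a$, $z=(a-K)_+$, and $Y=\int z^3$. Since $z\le C\Lambda$, we have $\int a^4\le C(1+\Lambda Y)$. Lemmas \ref{lem:lift}(a) and \ref{lem:weak} give $\|a-\bar a\circ\theta\|_-\le C\eta$. Using \eqref{eq:bern}, we obtain
\[
Y\le\ip{a-\bar a\circ\theta}{z^2}\le C\eta\,\|z^2\|_+\le C\eta\Big(\Lambda\int a^4\Big)^{1/2}\le C\delta^2(1+\Lambda Y)^{1/2}.
\]
Because $\Lambda\delta^2\le1$, this yields first $\Lambda Y\le C$ and then $Y\le C\delta^2$. Part (a) follows.

For (b), let $N=\Gamma(Uf,Uh)-U\bar\Gamma(f,h)$. Since $|\nabla\Gamma(Uf,Uh)|\le2\sqrt{ab}$, part (a) gives $\|N\|_+\le C\sqrt\Lambda$. Hence $\|N\|^2\le\|N\|_-\|N\|_+\le C\delta^2$, and (b) follows from Lemma \ref{lem:lift}(a).

For (c), note that $aN^2\le2KN^2$ where $a\le2K$, and $aN^2\le Cz^3$ elsewhere.
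\end{proof}

Now set
\[
u_i=Uf_i,\qquad\varphi=(U\chi)^2,\qquad G_{ij}=\Gamma(u_i,u_j),\qquad B_{ij}=U\bar G_{ij},\qquad E=G-B .
\]
We have $0\le\varphi\le C$ and $|\nabla\varphi|\le C\sqrt a$, and multiplication by $\varphi$ has norm at most $C$ on $H_\pm$. Also $|E|\le Ca$ and $|\nabla E|^2\le Ca(1+b)$. Hence Lemmas \ref{lem:weak} and \ref{lem:mom} give
\begin{equation}\label{eq:E}
\|E\|_-\le C\eta,\qquad\|\sqrt a\,E\|\le C\delta,\qquad\|\sqrt a\,\nabla E\|\le C\sqrt\Lambda .
\end{equation}
The last bound allows $\nabla E$ to be large. The main step is the following one-sided estimate.

\begin{lemma}\label{lem:key}
We have $\int\varphi\,\Gamma(E^*,E)\ge-C\sqrt\eps$.
\end{lemma}
\begin{proof}
Applying \eqref{eq:bochner} to all linear combinations of $u_1$ and $u_2$, we get
\[
LE+W\succeq0,\qquad\text{where}\quad W_{ij}=2\Lambda G_{ij}+LB_{ij}-\Gamma(u_i,Lu_j)-\Gamma(u_j,Lu_i).
\]
Integration by parts with cutoffs then gives
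\begin{equation}\label{eq:sub}
\int\Gamma(E,\Xi)\le\ip W\Xi\qquad\text{for every matrix function }\Xi\succeq0\text{ in }H_+ .
\end{equation}
By \eqref{eq:E} and Lemma \ref{lem:lift}, $\|W-2\Lambda B\|\le C(\Lambda\delta+\sqrt\Lambda)\le C\sqrt\Lambda$ and $\|B\|_+\le C$. Hence $\|W\|\le C\Lambda$, and
\begin{equation}\label{eq:W}
|\ip WX|\le C(\Lambda\eta+\sqrt\Lambda\,\delta)\le C\sqrt\eps\qquad\text{if }\|X\|_-=O(\eta)\text{ and }\|X\|=O(\delta).
\end{equation}
Define
\[
\tau=\eps^{2/3}\Lambda^{-2},\qquad R=P_\tau E+\int_0^\tau P_sW\,ds .
\]
Then $R\succeq E$. Indeed, $P_s$ preserves positive semidefiniteness, so for $\Xi\succeq0$ in $H_+$, inequality \eqref{eq:sub} gives
\[
\ip{R-E}\Xi=\int_0^\tau\Big[\ip W{P_s\Xi}-\int\Gamma(E,P_s\Xi)\Big]ds\ge0 .
\]
Therefore, we may take $\Xi=\varphi(R-E)^*$ in \eqref{eq:sub}. Since $R$ lies in the domain of $L$, one integration by parts yields
\begin{equation}\label{eq:four}
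\int\varphi\,\Gamma(E^*,E)\ge-\ip{\varphi E^*}{LR}-\ip{E^*}{\Gamma(\varphi,R)}+\ip{R-E}{\Gamma(\varphi,E^*)}-\ip W{\varphi(R-E)^*}.
\end{equation}
We show that each term on the right is $O(\sqrt\eps)$. As $\tau\le1$, the spectral theorem gives
\[
\|LP_\tau E\|_+\le\frac{C\eta}{\tau^2},\qquad\|\nabla P_\tau E\|\le\frac{C\eta}\tau,\qquad\Big\|\nabla\int_0^\tau P_sW\,ds\Big\|\le\sqrt\tau\,\|W\|\le C\sqrt\tau\,\Lambda .
\]
Note that $\eta/\tau=\sqrt\tau\,\Lambda=\eps^{1/3}$.

{\bf Term 1.} We have $LR=LP_\tau E+(P_\tau-1)W$. The first part contributes at most $C\eta^2/\tau^2=C\eps^{2/3}$. The second is covered by \eqref{eq:W} with $X=(P_\tau-1)(\varphi E^*)$.

{\bf Term 2.} Its absolute value is at most $C\|\sqrt a\,E\|\,\|\nabla R\|\le C\delta\eps^{1/3}$.

{\bf Term 3.} Its absolute value is at most $C\|R-E\|\,\|\sqrt a\,\nabla E\|\le C(\delta+\tau\Lambda)\sqrt\Lambda\le C\sqrt\eps$.

{\bf Term 4.} We have $R-E=(P_\tau-1)E+\int_0^\tau P_sW\,ds$. The first part is covered by \eqref{eq:W} with $X=\varphi(P_\tau-1)E^*$. The second contributes at most $C\tau\|W\|^2\le C\eps^{2/3}$.
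\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $D_i=\Gamma(\varphi,u_i)+\varphi Lu_i$, and put
\[
I_1=\sum_{i,j}\int D_i\,\Gamma(u_j,G^*_{ij}),\qquad I_2=\int\varphi\,\Gamma(G^*,G).
\]
Multiply the inequality $Q\ge0$ on $\cY$ by $\zeta\varphi$, integrate the first term of $Q$ by parts, and let the cutoff $\zeta$ tend to $1$. The limit is justified because $D_i$ and $\nabla u_i$ are bounded and $\nabla G\in L^2(\mu)$. The same calculation on $\cM$ applies to \eqref{eq:kappa}. We obtain
\begin{equation}\label{eq:II}
\tfrac12I_1+\tfrac18I_2\le0,\qquad\tfrac12\bar I_1+\tfrac18\bar I_2=\kappa ,
\end{equation}
where $\bar I_1,\bar I_2$ are formed from $f_i,\chi^2,\bar G,\bar D_i,\bar\Gamma$, and $\rho\,dx$.

{\bf Integral 1.} We have $D_i=2\,U\chi\,\Gamma(U\chi,u_i)+(U\chi)^2Lu_i$. By Lemmas \ref{lem:lift}(a) and \ref{lem:mom}(b), the difference $N=D_i-U\bar D_i$ satisfies the hypotheses of Lemma \ref{lem:mom}(c). Replacing $D_i$ with $U\bar D_i$ therefore changes $I_1$ by at most $C\delta\|\nabla G\|\le C\delta\sqrt\Lambda$. Integrating by parts,
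\[
I_1=-\sum_{i,j}\int G^*_{ij}\Big[\Gamma(U\bar D_i,u_j)+U\bar D_i\,Lu_j\Big]+O(\sqrt\eps).
\]
By the same lemmas, each of the two factors is within $C\delta$ in $L^2(\mu)$ of its counterpart on $\cM$ composed with $\theta$. Hence \eqref{eq:corr} and an integration by parts on $\cM$ give $I_1=\bar I_1+O(\sqrt\eps)$.

{\bf Integral 2.} Since $\Gamma(G^*,G)=\Gamma(E^*,E)+\Gamma(B^*,2G-B)$,
\[
I_2=\int\varphi\,\Gamma(E^*,E)-\ip{2G-B}{\Gamma(\varphi,B^*)+\varphi LB^*}.
\]
Again both factors in the inner product are within $C\delta$ of their counterparts, so the inner product equals $-\bar I_2+O(\delta)$. Lemma \ref{lem:key} gives $I_2\ge\bar I_2-C\sqrt\eps$.

{\bf Getting the final result.} Substituting these estimates into \eqref{eq:II} gives $\kappa\le C\sqrt\eps$. Thus $\eps$ is bounded below by a positive constant depending only on $F$, $M$, and $T$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
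The notation introduced within Appendix \ref{app:lower} is not used here. We begin with an energy estimate showing that the error is quadratic in the residual.

\begin{lemma}\label{lem:energy}
Consider a model with smooth $\theta$, free energy $F$, and a smooth positive definite diffusion matrix $M'$. Let $\cL'$ be the generator associated with $F$ and $M'$, and put $r(f)=L\hat f-\widehat{\cL'f}\in H_-$. Let $h\in\cD$ and $f_t=e^{t\cL'}h$. Suppose that for some $\nu\ge0$,
\[
|\ip{r(f_t)}z|^2\le k_t^2\big(\|\nabla z\|^2+\nu\|z\|^2\big)\qquad\text{for all }z\in H_+,\ t\ge0 .
\]
Then $\big|\ip{\hat h}{P_t\hat h}-\int hf_t\,\rho\,dx\big|\le e^{\nu t}\int_0^tk_s^2\,ds$.
\end{lemma}
\begin{proof}
The map $f\mapsto\hat f$ preserves the $L^2$ product and the Dirichlet form. Hence $r(f)$ annihilates $\hat f'$ for every $f'$ in the form domain of $\cL'$. Let first $\nu=0$. The difference $e_t=P_t\hat h-\hat f_t$ solves $\partial_te_t=Le_t+r(f_t)$ with $e_0=0$. Thus $\partial_t\|e_t\|^2\le-\|\nabla e_t\|^2+k_t^2$, and $\int_0^t\|\nabla e_s\|^2ds\le\int_0^tk_s^2\,ds$. By Duhamel's formula,
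\[
\ip{\hat h}{e_t}=\int_0^t\ip{P_{t-s}\hat h}{r(f_s)}\,ds=\int_0^t\ip{e_{t-s}}{r(f_s)}\,ds .
\]
The Cauchy--Schwarz inequality gives the claim. For $\nu>0$, apply the same argument to $L-\nu$ and $\cL'-\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We construct a model for each width $w\in(0,1]$. All constants are independent of $w$.

{\bf Step 1: the embedding.} Choose $\alpha>0$ with $g-\alpha^2I\succ0$. By Nash's theorem \cite{Nash}, there is a smooth $\psi:\T^d\to\R^{m_0}$, $m_0=m_0(d)$, with $D\psi^\top D\psi=g-\alpha^2I$. Then $x\mapsto(\alpha x,\psi(x))$ induces the metric $g$. Let $\Pi(x)$ be the matrix of the orthogonal projection onto its tangent space, regarded as a vector in $\R^{(d+m_0)^2}$. Put $\ell=m_0+(d+m_0)^2$, and define a probability density on $\R^\ell$ by
\[
\gamma_w(n)\propto\exp\Big(-\sqrt{1+|n|^2/w^2}\Big).
\]
Its covariance is $vw^2I$ for a constant $v>0$, and its fourth moments are $O(w^4)$. Let $\cY=\alpha\T^d\times\R^\ell$ and
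\[
\psi_w=\big(\psi,\ w\sqrt{3v/2}\,\Pi\big),\qquad\iota_w(x)=(\alpha x,\psi_w(x))\in\cY .
\]
Let $\Sigma_w(x)$ be the sum of the squares of the shape operators of $\iota_w$ over an orthonormal normal frame. It is smooth and even in $w\in[-1,1]$, because $\iota_{-w}$ is a reflection of $\iota_w$. Hence $\Sigma_w=\Sigma_0+O(w^2)$. Weingarten's formula gives $|D\Pi\,\xi|^2=2\xi^\top g\Sigma_0\xi$. Therefore, $\iota_w$ induces the metric
\begin{equation}\label{eq:gw}
g_w=g\,(I+3vw^2\Sigma_0).
\end{equation}

{\bf Step 2: global coordinates.} Put $H=\alpha^{-1}D\psi_w$ and $B=(I+HH^\top)^{1/2}$. The map $N(x)n=(-H^\top B^{-1}n,B^{-1}n)$ is an isometry of $\R^\ell$ onto the normal space of $\iota_w$. Fix a constant $b$ with $bI\succeq B$ for all $x$ and $w$. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Writing $\chi$ for $\chi(|n|/r_0)$, define
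\[
\Phi(x,n)=\iota_w(x)+\chi N(x)n+(1-\chi)(0,bn).
\]
We claim that $\Phi:\T^d\times\R^\ell\to\cY$ is a diffeomorphism for a small fixed $r_0$.

The linear map $(z,z')\mapsto z'-Hz$ annihilates the range of $D\iota_w$. It sends $\Phi-\iota_w$ to $B_\chi n$, where $B_\chi=\chi B+(1-\chi)bI\succeq I$. Since $B_\chi$ commutes with $bI-B\succeq0$,
\[
\det[D\iota_w,\partial_n\Phi]=\alpha^d\det\partial_n(B_\chi n)
=\alpha^d\det B_\chi\Big(1+\frac{|\chi'|}{r_0|n|}\,n^\top B_\chi^{-1}(bI-B)n\Big)\ge\alpha^d .
\]
Moreover, $\partial_x\Phi=D\iota_w+O(r_0)$, and $\partial_n\Phi$ is bounded uniformly in $r_0$. Hence $\det D\Phi\ge\alpha^d/2$ if $r_0$ is small. The lift of $\Phi$ to $\R^{d+\ell}$ differs from $(\alpha x,bn)$ by a bounded map that is periodic in $x$. It is thus a proper local diffeomorphism of $\R^{d+\ell}$, hence a global one, and the claim follows. For $|n|\ge r_0$ we have $\Phi=(\alpha x,\psi_w(x)+bn)$. Therefore, the derivatives of $\Phi$ and $\Phi^{-1}$ of each positive order are bounded.

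{\bf Step 3: the model.} Let $(\theta(y),n(y))=\Phi^{-1}(y)$ and
\[
V=F(\theta)+\sqrt{1+|n|^2/w^2}+\log\det D\Phi(\theta,n).
\]
The middle term is a convex function of $n$ with gradient at most $1/w$. Hence $\nabla\nabla V\succeq-(C_0/w)I$ for a constant $C_0$. In the coordinates $(x,n)$, the measure $\mu$ is the product $\rho(x)\gamma_w(n)\,dx\,dn$, so the free energy is $F$.

Let $\cG=(D\Phi^\top D\Phi)^{-1}$, with blocks $\cG^{xx}=JJ^\top$ and $\cG^{nx}$. Let $A_n$ be the shape operator in the direction $Nn$. For $|n|<r_0/2$, we have $\partial_n\Phi=N$, and the tangential part of $\partial_x\Phi$ is $D\iota_w(I-A_n)$. Hence $\cG^{xx}=(I-A_n)^{-2}g_w^{-1}$ there. Since $\cG^{xx}$ is bounded, for all $n$ we get
\[
\cG^{xx}=(I+2A_n+3A_n^2+4A_n^3)\,g_w^{-1}+O(|n|^4).
\]
The odd terms average to zero. By \eqref{eq:gw}, the diffusion matrix of the model is
\begin{equation}\label{eq:Mw}
M_w=(I+3vw^2\Sigma_w)\,g_w^{-1}+O(w^4)=M+O(w^4).
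\end{equation}

{\bf Step 4: the residual.} For smooth $f$,
\[
L\hat f=\rho^{-1}\nabla_x\cdot(\rho\,\cG^{xx}\nabla f)+\nabla_n\cdot(\cG^{nx}\nabla f)+\nabla_n\log\gamma_w\cdot\cG^{nx}\nabla f .
\]
For $|n|<r_0/2$, the gradient of $|n|^2/2$ in $\cY$ is $Nn$, and $\theta$ is constant in that direction. Thus $n^\top\cG^{nx}=0$ there. This has two consequences. First, the last term vanishes for $|n|<r_0/2$, since $\gamma_w$ is radial. Elsewhere, on a set of measure $O(w^4)$, it is $O(|\nabla f|/w)$. Second, the derivative in $n$ of each column of $\cG^{nx}$ is skew-symmetric at $n=0$, so the middle term is $O(|n||\nabla f|)$.

It follows that $L\hat f$ is within $Cw\|\nabla f\|_{H^1(\T^d)}$ in $L^2(\mu)$ of a function of $x$ alone. Let $\cL_w$ be the generator associated with $F$ and $M_w$. The orthogonal projection of $L\hat f$ onto functions of $x$ is $\widehat{\cL_wf}$. Hence $r(f)$ has zero mean in $n$ for each $x$, and $\|r(f)\|\le Cw\|\nabla f\|_{H^1}$.

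The log-concave density $\gamma_1$ satisfies a Poincar\'e inequality \cite{Bob}. By scaling, $\gamma_w$ satisfies one with constant $Cw^2$. Applying it for each $x$, we obtain
\begin{equation}\label{eq:res}
|\ip{r(f)}z|\le Cw^2\|\nabla f\|_{H^1}\|\nabla z\| .
\end{equation}

{\bf Getting the final result.} By approximation, we may take $h$ smooth. Let $f_t=e^{t\cL_w}h$. The matrices $M_w$ are uniformly elliptic and bounded in $C^1$. Elliptic regularity and the spectral theorem give
\[
\int_0^\infty\|\nabla f_t\|_{H^1}^2\,dt\le C\int_0^\infty\|\cL_wf_t\|_{L^2(\rho)}^2\,dt\le C\|h\|_{C^1}^2 .
\]
By \eqref{eq:res} and Lemma \ref{lem:energy} with $\nu=0$, the correlation $\ip{\hat h}{P_t\hat h}$ differs from $\int hf_t\,\rho\,dx$ by at most $Cw^4\|h\|_{C^1}^2$ for all $t$. Finally, \eqref{eq:Mw} and the energy identities for the two semigroups give
\[
\Big|\int h(f_t-S_th)\rho\,dx\Big|=\Big|\int_0^t\!\!\int(\nabla S_{t-s}h)^\top(M_w-M)\nabla f_s\,\rho\,dx\,ds\Big|\le Cw^4\|h\|_{L^2(\rho)}^2 .
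\]
The choice $w=C_0/\Lambda$ completes the proof.
\end{proof}

\section{Proofs of Corollaries \ref{cor:torus} and \ref{cor:spec}}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:torus}]
Suppose that $g$ is not flat. Then \eqref{eq:SC} fails. By Bochner's theorem, a closed $d$-manifold with nonnegative Ricci curvature and first Betti number $d$ is flat \cite{Pet}. Hence $g$ has a negative sectional curvature somewhere, and Theorems \ref{thm:lower} and \ref{thm:upper} give the second alternative.

Suppose that $g$ is flat. Its universal cover is Euclidean space. By Bieberbach's theorem, the deck group contains a full lattice of translations. Since the group is abelian, it consists of translations. Hence there is an isometry $\zeta:\R^d/\mathbb L\to(\T^d,g)$, which is \eqref{eq:SC}. The model $\theta=\zeta$, $V=F\circ\zeta-\log|\det D\zeta|$ is exact, and $\nabla\nabla V$ is bounded.

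It remains to remove the periodic boundary conditions. Both constructions have $\cY=(\R^d/\mathbb L)\times\R^\ell$ with $\ell\ge0$. Lift $V$ and $\theta$ to $\R^{d+\ell}$ and add $\sigma^2|z|^2/2$ to $V$, where $z\in\R^d$ is the first coordinate. This gives a $\Lambda$-model, with Gibbs measure $\mu_\sigma$. As $\sigma\to0$, the projection of $\mu_\sigma$ to $\cY$ tends to $\mu$ in total variation, because the periodized Gaussian density tends uniformly to a constant. Start the dynamics with and without the added term from $\mu_\sigma$. By Girsanov's theorem, the relative entropy of the first path law with respect to the second on $[0,T]$ is
\[
\tfrac14T\sigma^4\,\E_{\mu_\sigma}|z|^2=O(\sigma^2).
\]
Hence the law of the observed stationary path converges in total variation to that of the periodic model. The errors $\err_T(h)$ then converge uniformly over $\|h\|_\infty\le1$.
\end{proof}

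\begin{proof}[Proof of Corollary \ref{cor:spec}]
Suppose that $\bar\lambda_j-\lambda_j\le\eps j^p$ for all $j$. Let $\phi_j$ be an orthonormal eigenbasis of $-\cL$, and let $r$ be as in Lemma \ref{lem:energy} with $\cL'=\cL$. Since $(1-L)\hat\phi_j=(1+\bar\lambda_j)\hat\phi_j-r(\phi_j)$ and $\ip{r(\phi_j)}{\hat\phi_j}=0$,
\[
\ip{\hat\phi_j}{(1-L)^{-1}\hat\phi_j}=\frac1{1+\bar\lambda_j}+\frac{\|r(\phi_j)\|_-^2}{(1+\bar\lambda_j)^2}.
\]
The functions $\hat\phi_j$ are orthonormal. By the min-max principle, the sum of the left-hand sides over $j\le N$ is at most $\sum_{j\le N}(1+\lambda_j)^{-1}$. Hence
\[
\|r(\phi_N)\|_-^2\le\eps N^{p+1}(1+\bar\lambda_N)^2 .
\]
Each $h\in\cD$ lies in the domain of every power of $\cL$, so its coefficients in this basis decay faster than any power of $\bar\lambda_j$. By the growth assumption, $\|r(S_th)\|_-^2\le C_h\eps$ for all $t\ge0$, with $C_h$ independent of the model. Lemma \ref{lem:energy} with $\nu=1$ gives $\err_1(h)\le e\,C_h\eps$. Theorem \ref{thm:lower} with $T=1$ now yields $\eps\ge c(1+\Lambda)^{-4}$.
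\end{proof}

\end{document}
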